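# A Zero–One Law for Local Scheduling Rules in Multiclass Queueing Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Model-free control of a multiclass queueing network benefits from a policy that is stable before any rate or route is known. The natural candidate is the random proportional policy, examined by Gluzman [9, Section 6.1] and used as a starting point for reinforcement learning in [8]. Under this policy a server selects each of its classes with probability proportional to the queue length. By a theorem of Bramson [3], the network is stable whenever every server has load below one.

A learned or tuned policy is never exactly proportional. The proportional policy is the softmax of the logarithms of the queue lengths, and any change of temperature or bias moves it slightly. We ask how much of the stability guarantee survives such a change. One might expect a rule within one percent of proportional to remain stable up to a load close to one. We show that it is not guaranteed to be stable at any positive load.

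Instability below capacity is known for particular disciplines. These include static priorities [10, 13], LIFO with renewal arrivals [5], and MaxWeight and longest-queue-first [6]. FIFO can be unstable at arbitrarily low load, both in stochastic networks with many classes per server [2] and in the adversarial model [1]. All of these disciplines are far from proportional sharing.

On the positive side, Bramson's entropy argument extends to proportional fairness with routing [11, 15]. The closest converse that we know is due to Walton [14]: allocations that are both insensitive and maximally stable converge to proportional fairness. We assume no insensitivity, and stability at some fixed positive load is already enough to single out the proportional rule.

Our main findings are the following.

1. Consider smooth, monotone, scale-invariant rules for a server with three or more classes. Every such rule other than the proportional one is transient in networks of arbitrarily small load. The number of classes per server stays fixed.
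2. With two classes per server the same holds, except possibly for one family of symmetric rules, which we leave undecided. In particular, it holds for discriminatory processor sharing with any two unequal weights.

The proof turns any deviation from proportionality into an amplifier. The amplifier needs heavily loaded servers, and a passing burst of jobs supplies this load temporarily. One burst can power very many copies, which together create a burst on a much larger stream (Section 3). A delay line then exchanges size for duration and closes the loop (Section 4). Proofs are in Section 6.

## 2 Local control of multiclass queueing networks

### 2.1 Softmax rules

Consider a server with queue lengths $x=(x_1,\dots,x_k)$. The softmax of the logits $a\log x_j+\log w_j$ selects class $j$ with probability

$$\varphi_j(x)=\frac{w_jx_j^a}{\sum_i w_ix_i^a},\qquad a>0,\ w_j>0. \tag{2.1}$$

The *proportional rule* has $a=1$ and equal weights. With $a=1$ and unequal weights we obtain discriminatory processor sharing. Every rule (2.1) satisfies the next definition.

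**Definition 1.** A *rule* is a map $\varphi$ from $\mathbb R_+^k\setminus\{0\}$ to probability vectors such that:

- $\varphi(cx)=\varphi(x)$ for $c>0$, and $\varphi_j(x)=0$ if $x_j=0$;
- $\varphi$ is Hölder continuous on the unit simplex;
- on the vectors with any given support, $\varphi$ is $C^1$, and $\partial\varphi_j/\partial x_i<0$ for distinct $i,j$ in that support.

### 2.2 General formulation

We use the open networks of [9, Section 2.2]. They have Poisson arrival rates $\lambda_j$, exponential service rates $\mu_j$ and routing matrix $U$. The nominal rates solve $\alpha=\lambda+U^T\alpha$. Server $l$ has classes $B_l$ and load $\rho_l=\sum_{j\in B_l}\alpha_j/\mu_j$.

In a *$\varphi$-network* every server has at most $k$ classes. They occupy distinct coordinates of $\varphi$, and the other coordinates are zero. If $x^l\neq0$ is the vector of queue lengths at server $l$, class $j\in B_l$ completes service at rate $\mu_j\varphi_j(x^l)$. Equivalently, after uniformization the server draws a class from $\varphi(x^l)$ at each epoch.

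**Definition 2.** The *guaranteed load* $\rho^*(\varphi)$ is the supremum of those $\rho\ge0$ for which every $\varphi$-network with $\max_l\rho_l<\rho$ is positive recurrent.

Bramson's theorem [3] states that $\rho^*=1$ for the proportional rule.

**Theorem 1.** *Let $\varphi$ be a rule such that either*

- *$k\ge3$ and $\varphi$ is not proportional, or*
- *$k=2$ and $\varphi$ is not of the form (2.1) with $w_1=w_2$.*

*Then for every $\rho>0$ there is a transient $\varphi$-network with $\max_l\rho_l<\rho$. In particular, $\rho^*(\varphi)=0$.*

### 2.3 Fluid solutions and streams

As in [7], a *fluid solution* is a path

$$z(t)=z(0)+\lambda t-(I-U^T)\,\mathrm{diag}(\mu)\,T(t)\ge0 .$$

Here $T$ is Lipschitz, $T(0)=0$, $\dot T\ge0$ and $\sum_{j\in B_l}\dot T_j\le1$. Moreover $\dot T_j=\varphi_j(z^l)$ whenever $z^l\ne0$. Our statements hold for every fluid solution, and statements about rates hold almost everywhere.

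The workload $\sum_{j\in B_l}z_j/\mu_j$ is the one-dimensional reflection of the net input of work. Thus an empty server stays empty while work arrives at rate at most one, and its outputs then equal its inputs.

A *stream* is a flow formed from arrivals and class outputs by merging and by splitting in fixed proportions. Each stream has a reference rate $\alpha$. Its *level* is its actual rate divided by $\alpha$, and its *lag* $x$ satisfies $\dot x=1-\text{level}$. Splitting preserves lag, and merging averages it. A constant source has lag zero. Passing through a class adds the *normalized content* $z_j/\alpha$ to the lag. The *capacity level* of that class is $\mu_j/\alpha$.

For $\theta>0$ put

$$\Gamma_\theta x(t)=\sup_{0\le r\le t}\big[x(r)-x(t)-\theta(t-r)\big],\qquad \Lambda_\theta x=x+\Gamma_\theta x .$$

These maps are respectively 2-Lipschitz and 1-Lipschitz in the supremum norm. Neither increases the oscillation $\sup x-\inf x$, and neither increases the Lipschitz constant of $x$ by more than $\theta$.

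A *limiter* is a server with one class. If it starts empty and has capacity level $1+\theta$, it changes the lag $x$ into $\Lambda_\theta x$.

## 3 An amplifier built from a non-proportional rule

In Sections 3.1 and 3.2 we use sources of constant rate, called *supplies*, and we compute reference rates from them. In Section 3.3 the supplies are drawn from a burst.

### 3.1 Inverters

Fix a probability vector $q$ and a nonempty proper subset $S$ of its support. Put $p=\varphi(q)$, $P=\sum_{j\in S}p_j$ and $Q=\sum_{j\in S}q_j$.

An *inverter* with parameter $\theta>0$ is an $a\times b$ grid of servers. Its input, of rate $\alpha$, is split equally among the $a$ rows. Put $\gamma=\alpha/(aP)$. Each column receives a supply of rate $\gamma(1-P)$.

At every server the row stream is split among the classes in $S$, and the column stream among the other classes, in proportion to $p$. Each of the two streams is merged again after service. All service rates equal $\gamma+\theta\alpha/a$. The output of the inverter is the union of the columns. Define

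$$w_{ij}=\binom{i+j-2}{i-1}Q^{i-1}(1-Q)^{j-1},\qquad \kappa=\frac{1-Q}{a}\sum_{i\le a,\,j\le b}w_{ij},\qquad g=\frac{\kappa aP}{b(1-P)} .$$

The output has rate $\kappa\alpha/g$.

**Lemma 1.** *Let an inverter start empty. Suppose that on $[0,t]$ its input lag $x$ has oscillation $X$ and is within $e$ of a $\sigma$-Lipschitz function, where $\theta\le\sigma\le1$. Then on $[0,t]$ its content is $O(X)$ and its output lag is*

$$g\,\Gamma_\theta x+O(\sigma X+e).$$

*If $x$ is constant after $t$, the inverter empties within time $O(X/\theta)$. The constants do not depend on $t,\theta,\sigma,e$ or $x$.*

We can restore a stream to rate one by discarding part of it or by adding a supply. A series of inverters with input rate one, restored to rate one at its end, then scales lag by the *gain* $\min(\prod g,\prod\kappa)$.

**Lemma 2.** *Under the hypothesis of Theorem 1, there are series of inverters with arbitrarily large gain.*

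This is the only use of that hypothesis.

### 3.2 A unit

Fix $K\ge100$, $H=10K$ and $D\ge2$, and let $n\to\infty$. Define the *pulse*

$$\mathcal P_t(u)=\min\{u^+,\ (t-(H-1)(u-t))^+\}.$$

This is the lag of a stream that is stopped during $[0,t]$ and then released at level $H$. We build a *unit* that produces such a pulse when it receives a weak *trigger* stream.

**Cascades.** Fix a $1\times1$ inverter with two classes, restored to rate one. Call it the *small inverter*, and let $c_0$ be its gain. A *block* consists of a limiter, a small inverter, a limiter and $d$ further inverters. By Lemma 2 we can choose it to have gain $G>1$. Let $m$ be the least even integer with $G^m\ge n^{10}$, and put

$$M=m(d+1),\qquad W=4(M+1),\qquad \eta=W^{-3},\qquad \sigma_r=\eta G^{r-m}.$$

Then $W$ is of order $\log n$.

A *cascade* is a series of $m$ blocks. At each point of a cascade we measure lag relative to its *local scale*, which is $\sigma_0$ times the preceding gains. On that scale every inverter has $\theta=1$ and every limiter has $\theta=2W$. The unit contains $2n$ cascades.

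**Generators.** Let $f$ be linear between integers, with $f(j)=2(-1)^j(M+1-j)$ for $0\le j\le M+1$. Put

$$\Delta_u(t)=(1-|t-u|)^+,\qquad b_i=3n+\tfrac i2-M-1,\qquad F_i=\sum_{j=0}^{M+1}\big(f(j)+\tfrac W2\big)\Delta_{b_i+j}.$$

Each tent $\Delta_u$ in $F_i$ has its own *generator*. Its input has rate one and consists of a share $\xi$ of trigger and a supply of rate $1-\xi$. This input passes three small inverters. Starting from the scale $\xi(D-1)$, their parameters are

$$\theta_1=\frac n{u-1},\qquad \theta_2=\frac{n(1-\theta_1)}{u-n},\qquad \theta_3=\frac{\theta_2}2 .$$

For $u=b_i+j$ we choose $\xi$ by $c_0^3\theta_3\,\xi(D-1)=(M+2)(f(j)+W/2)\sigma_0$. The $M+2$ outputs for $F_i$ are mixed in equal parts to form the input of cascade $i$. Since $\theta_3\ge1/16$, we have $\xi=O(W^2\sigma_0)$. The total trigger rate of the unit is therefore at most $n^{-8}$.

**The wall.** An external stream of rate $\beta=n^{-1/2}$ passes through $2n$ two-class servers in order, called *blockers*. A limiter of capacity level $H$ precedes each blocker, and one more follows the last. At blocker $i$ this stream has service rate $4H\beta/\eta$. The other class receives the output of cascade $i$ and has service rate $1+\eta$.

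The wall stream is the output of the unit. All other fluid leaving the unit, including discarded fluid, is its *exhaust*.

**Lemma 3.** *Let a unit be empty at time $0$, with constant supplies on $[0,5n]$. Suppose that on this interval the trigger lag is within $n^{-4}$ of $(D-1)(n-t)^+$ and vanishes for $t\ge2n$. Then, uniformly on $[0,5n]$:*

- *the output lag is $\mathcal P_n(t-3n)+o(n)$;*
- *the content of the unit, excluding the wall stream, is $O(1)$.*

*Moreover, the unit is empty at time $5n$.*

### 3.3 Reusing one burst

Let $R$ be the total supply rate of a unit, and let $J=\lfloor Rn^{3/4}\rfloor$. A *bias* stream of nominal rate $2R/K$ enters a line of limiters $V_0,\dots,V_{J-1}$. The service rate of $V_j$ is $2R-jn^{-3/4}$.

A fraction $R/(2R-jn^{-3/4})$ of the output of $V_j$ provides the supplies of unit $j$. The rest of that output, together with the exhaust of unit $j$, enters $V_{j+1}$. After the last unit it leaves the network. One trigger stream, of level at most $D$, is split among the units, and their outputs are merged.

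We call this network the *amplifier*. For large $n$ its trigger has nominal rate at most $Rn^{-7}$, and its output has nominal rate at least $Rn^{1/4}/2$. From now on, the levels and lags of bias, trigger and output refer to nominal rates.

**Proposition 1.** *For large $n$ every load in the amplifier is at most $4/K$, and the following hold.*

*(a) Empty units stay empty while the trigger level is at most one.*

*(b) An empty amplifier stays empty while the bias level is at most $K/8$.*

*(c) While the units are empty and some $V_j$ is not, fluid leaves the line at rate at least $R$.*

*(d) Suppose that $V_0$ is nonempty on $[\tau-s,\tau+5s]$ and the units are empty on $[\tau-s,\tau]$. Suppose that on $[\tau,\tau+5s]$ the trigger lag is within $n^{-5}s$ of $(D-1)(\tau+s-t)^+$ and vanishes for $t\ge\tau+2s$. Then on that interval the output lag is $\mathcal P_s(t-\tau-3s)+o(s)$, and the units are empty at $\tau+5s$.*

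## 4 The transient network

A *holder* is a server with a *heavy* class and a *light* class. The ratio of their nominal rates, light to heavy, tends to zero as $n\to\infty$, while both capacity levels stay fixed. Heavy fluid leaves the network after service. The output of the holder is the light stream.

Fix $Y\ge100$, and put $K=Y^2$, $H=10K$ and $\omega=1/\log n$. A holder *of type $y$* has rate ratio $\omega$, heavy capacity level $y$ and light capacity level $Hy/(y-1)$. We add three components to the amplifier.

1. **Delay line.** Holders $C_1,\dots,C_N$ have types $y_i=2Y-Y/(i+1)$. Both classes of $C_i$ receive parts of the output of $C_{i-1}$, where $C_0$ denotes the amplifier. The output of $C_N$ has rate $4R/K$, and half of it is the bias.
2. **Guard.** This is a holder of type $K/8$. Its heavy class receives the other half of the output of $C_N$. Its light class receives part of the output of $C_{N-1}$.
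3. **Timer.** This is a holder whose heavy class receives the output of the guard and whose light class receives external arrivals. Their capacity levels are $y'$ and $4D$, where
$$\frac1{y'}=\frac1{y_N}+\frac1{4(K-1)},\qquad D=1+\frac{20(K-1)}{y'} .$$
The output of the timer passes a limiter of capacity level $D$ and becomes the trigger. The rate ratio $\omega'$ of the timer is at most $n^{-6}$.

Fluid that is not needed leaves the network. The delay line needs an input rate of at most $(3/\omega)^N4R/K$. For fixed $N$ and large $n$ the amplifier provides this rate. Since $y',D\ge Y$, every load is at most $2/Y$.

**Lemma 4.** *Suppose that the normalized initial contents of a holder converge, and that its input lags converge uniformly on a bounded interval. Then its normalized contents converge uniformly to those under strict priority for the heavy class.*

We call a holder *clogged* when its normalized heavy content is bounded away from zero. Normalized light contents are bounded on bounded intervals, because lags grow at rate at most one. Hence the output level of a clogged holder tends to zero.

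Under strict priority, $C_i$ changes the pulse $\mathcal P_{t_{i-1}}$ into $\mathcal P_{t_i}$, where

$$t_i=t_{i-1}\,\frac{y_i}{y_i-1}. \tag{4.1}$$

Indeed, the heavy class is busy from $t_{i-1}$ for a time $t_{i-1}/(y_i-1)$, after which the light class is served at level $H$. During $(t_{i-1}H/(H-1),\,t_i)$ the holder $C_i$ is clogged, and it is the only nonempty server of the delay line.

Start this recursion with $t_0=1$, and choose a time $u_*\ge400$ in one of these intervals. Let $C_*$ be the corresponding holder. Its normalized light content at that time is $u_*$. Let $v_*$ be its normalized heavy content.

Let $\mathcal A$ be the set of states in which only $C_*$ is nonempty, with normalized contents in $[u_*/2,2u_*]\times[v_*/2,2v_*]$. Define $\mathcal A_0$ in the same way with factors $0.9$ and $1.1$. Choose $N$ so large that $C_*$ precedes $C_{N-1}$ and that

$$\prod_{i\le N}\frac{y_i}{y_i-1}\ge80K. \tag{4.2}$$

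**Proposition 2.** *For large $n$, every fluid solution that starts in $\mathcal A$ reaches $c\mathcal A_0$ for some $c\ge2$. It does so within a bounded time and without visiting zero.*

## 5 Conclusion

Among rules for three or more classes, the guaranteed load is one for the proportional rule and zero for all others. No accuracy of approximation preserves any part of the guarantee. A stability certificate for a rule close to proportional must therefore use information about the network beyond its loads.

Our networks are very large and have long routes, and we do not estimate the smallest possible size. We also leave open the symmetric rules $x_j^a/(x_1^a+x_2^a)$ with $a\ne1$, when no server may have more than two classes.

## 6 Appendix

### 6.1 Two facts about one server

The first fact is a quantitative form of state space collapse [4]. Write $|z|=\sum_jz_j$.

**Lemma 5.** *Let a server use the classes in the support of $q$, with common service rate $\mu$, and let it start empty. Suppose that its cumulative input is $\mu pt+A(t)+E(t)$, where $p=\varphi(q)$, $|\dot A_j|\le\sigma\mu$ and $|E_j|\le e$. If $|z|\le Z$ throughout, then $z-|z|q=O(\sigma Z+e)$.*

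*Proof.* Use the inner product $\langle y,y'\rangle=\sum_j y_jy_j'/q_j$. Then $\Pi z=z-|z|q$ is an orthogonal projection. We claim that for $z\neq0$

$$\langle\Pi z,\varphi(z)-p\rangle\ge c\,\frac{\|\Pi z\|^2}{|z|},\qquad \|\varphi(z)-p\|\le C\,\frac{\|\Pi z\|}{|z|}. \tag{6.1}$$

The second bound holds because $\varphi$ is bounded and is differentiable at $q$.

For the first bound, let $r<r'$ be consecutive values of the ratios $z_j/q_j$. Let $S$ be the set of classes whose ratio is at least $r'$, and write $\varphi(S;z)=\sum_{j\in S}\varphi_j(z)$. This sum increases in the coordinates in $S$ and decreases in the others. By scale invariance and the strict sign of the derivatives at $q$,

$$\varphi(S;z)\ge\varphi\big(S;(q_S,\tfrac r{r'}q_{S^c})\big)\ge\varphi(S;q)+c\,\frac{r'-r}{r'} .$$

By summation by parts, the inner product in (6.1) is the sum of $(r'-r)(\varphi(S;z)-\varphi(S;q))$ over all gaps. Some gap is at least $\|\Pi z\|/k$, and $r'=O(|z|)$. This proves (6.1).

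Put $y=\Pi(z-E)$. Suppose that $\|y\|>C_1(\sigma Z+e)$ with $C_1$ large. Then $\|\Pi z\|\ge\|y\|/2$, so $z\ne0$ and

$$\frac1{2\mu}\frac d{dt}\|y\|^2\le-\frac{\|\Pi z\|}{|z|}\big(c\|\Pi z\|-Ce\big)+C\sigma\|y\|<0 .$$

Hence $\|y\|$ never exceeds $C_1(\sigma Z+e)$. □

**Lemma 6.** *Let a two-class server start empty, with input rates $a_1,a_2$. Let $q>0$ and $p=\varphi(q)$. Suppose that*

$$\frac{a_1-\mu_1p_1}{q_1}\le\frac{a_2-\mu_2p_2}{q_2}$$

*whenever the server is nonempty. Then $\varphi_1(z)\le p_1$ whenever it is nonempty.*

*Proof.* When $z_1/q_1-z_2/q_2>0$ we have $\varphi_1(z)\ge p_1$, so this difference has nonpositive derivative. It therefore never becomes positive. □

By continuity, every $p_1\in(0,1)$ is available in Lemma 6.

### 6.2 Proofs for Section 3.1

*Proof of Lemma 1.* Let $B_{ij}$ be the sum of three terms: $(\alpha/a)x$, the row fluid held before server $(i,j)$ in row $i$, and the column fluid held before it in column $j$. The total content of this server is $N_{ij}=\Gamma_{\theta\alpha/a}B_{ij}$. Induction over the grid gives $N_{ij}=O(X)$. Once $x$ is constant and the earlier servers are empty, $N_{ij}$ falls at rate $\theta\alpha/a$. This gives the emptying time.

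Let $x^\circ$ be the Lipschitz approximation of $x$, and put $v=\Gamma_\theta x^\circ$ and $N^\circ_{ij}=(\alpha/a)w_{ij}v$. Define $B^\circ_{ij}$ from $x^\circ$ and the class contents $N^\circ_{ij}q$.

Consider a walk from $(1,1)$ that raises its first coordinate with probability $Q$ and its second otherwise. It visits $(i,j)$ with probability $w_{ij}$. Decomposing by its exit from $[1,i]\times[1,j]$ gives

$$w_{ij}+Q\sum_{j'<j}w_{ij'}+(1-Q)\sum_{i'<i}w_{i'j}=1 .$$

Hence $N^\circ_{ij}+B^\circ_{ij}=(\alpha/a)(x^\circ+v)$. The function $x^\circ+v+\theta t$ is nondecreasing and increases only when $v=0$. By uniqueness of reflection, $N^\circ_{ij}=\Gamma_{\theta\alpha/a}B^\circ_{ij}$.

Suppose that all earlier class contents are within $O(\sigma X+e)$ of these values. Then so is $N_{ij}$. The functions $N^\circ$ are $O(\sigma)$-Lipschitz, so Lemma 5 gives the same accuracy for the class contents at $(i,j)$. The total column fluid is therefore $\kappa\alpha v+O(\sigma X+e)$. Dividing by the output rate completes the proof. □

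The grid is modelled on the method of exchanging the temperatures of two bodies by dividing them into small portions [12].

*Proof of Lemma 2.* The sum $\sum w_{ij}$ is the expected number of grid sites visited by the walk. Take $a=\lceil Qr\rceil$ and $b=\lceil(1-Q)r\rceil$. By the law of large numbers the sum is $r+o(r)$. Hence, as $r\to\infty$,

$$(\log g,\log\kappa)\to\Big(\log\frac P{1-P},\ -\log\frac Q{1-Q}\Big). \tag{6.2}$$

Replacing $S$ by its complement in the support of $q$ changes the sign of this vector.

Suppose that the vectors (6.2) span the plane. Then their finite sums contain a full lattice, which meets the open positive quadrant. With large enough grids we obtain a series with $\prod g>1$ and $\prod\kappa>1$. Repeating this series gives arbitrarily large gain.

Otherwise there is a constant $a_0$ such that $P/(1-P)=(Q/(1-Q))^{a_0}$ for all $q$ and $S$. For $k=2$ this is (2.1) with equal weights. For $k\ge3$, take $q$ uniform and $S$ a singleton. All $p_j$ are then equal, so $P=Q=1/k\ne1/2$, which forces $a_0=1$. Thus $\varphi$ is proportional. Both cases are excluded by hypothesis. □

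### 6.3 Proof of Lemma 3

*Step 1: generators.* The function $\Gamma_{\theta_1}(n-t)^+$ rises on $[0,n]$ and falls to zero on $[n,u-1]$. Applying $\Gamma_{\theta_2}$ gives a function that rises on $[n,u-1]$ and falls to zero on $[u-1,u]$. Applying $\Gamma_{\theta_3}$ then gives $\theta_3\Delta_u$.

By Lemma 1, the error on the scale of the generator is $O(n^{-4}+\xi n)$. Hence the input of cascade $i$, on its local scale, is within $e_0=n^{-3}$ of $F_i$.

The trigger lag is constant after time $2n$. The three servers therefore empty in turn, each within time $o(1)$ of the times just computed. In particular, the generator is empty after time $u+2$. All generators together hold $o(1)$ fluid.

*Step 2: errors in a cascade.* Let $x_r$ be the lag after $r$ blocks on its local scale, and let $X_r$ be its oscillation on a given interval $[0,t]$. Suppose that $x_r$ is within $e_r$ of an $O(W)$-Lipschitz function. By Lemma 1, the output of the next small inverter is

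$$y=\Gamma_1\Lambda_{2W}x_r+O(e_r+\sigma_rWX_r),$$

and its oscillation is $O(X_r)$.

The preceding limiter bounds the row level by $1+2W\sigma_r$. Apply Lemma 6 with the row class as class 1 and with $p_1=P+CW\sigma_r$. For large $C$, the left side of its hypothesis is nonpositive and the right side is nonnegative. It follows that $\dot y\le C'W$.

Therefore $\Lambda_{2W}y$ is $O(W)$-Lipschitz, with a constant that does not depend on $r$ or on earlier errors. Applying Lemma 1 $d$ times gives $x_{r+1}=\Gamma_1^d\Lambda_{2W}y+O(\sigma_rWX_r)$. We conclude that

$$x_{r+1}=\Gamma_1^d\Lambda_{2W}\Gamma_1\Lambda_{2W}\,x_r+O(e_r+\sigma_rWX_r),\qquad e_{r+1}=O(\sigma_rWX_r). \tag{6.3}$$

The maps in (6.3) do not increase oscillation, and $\sum_r\sigma_rW=O(W^{-2})$. By induction the error terms sum to $O(e_0+X_0/W^2)$, and every $X_r$ exceeds $X_0$ by at most this order.

On $[0,5n]$ we have $X_0\le W+2e_0$. So $X_r\le2W$ there, and the errors sum to $o(1)$. On $[0,b_i-1]$ we have $X_0\le 2e_0$, so $X_r=O(n^{-3})$ there.

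*Step 3: the last descent survives.* Shift time by $b_i$. Put $f_\ell=f$ for even $\ell$ and $f_\ell=-f-t$ for odd $\ell$. Checking integer points gives

$$f_\ell(t)+t\le f_\ell(\ell)+\ell-2\qquad\text{for }\ell\le M-1,\ \ \ell+1\le t\le M+1. \tag{6.4}$$

Suppose that $x$ has oscillation at most $2W$. Suppose also that on $[\ell,M+1]$ it equals $f_\ell$ plus a constant, up to an error $\varepsilon\le1$.

By (6.4), the running maximum of $x(t)+t$ is constant on $[\ell+1,M+1]$. On that interval $\Gamma_1x$ therefore equals $f_{\ell+1}$ plus a constant, up to the same error $\varepsilon$.

The same conclusion holds for $\Gamma_1\Lambda_{2W}x$. Indeed, $\Lambda_{2W}$ does not lower $x(\ell)$. It depends only on the last unit of time, and $f_\ell$ is $2W$-Lipschitz. So it preserves the approximation on $[\ell+1,M+1]$.

The errors in (6.3) thus only add up. Since $M$ is even,

$$x_m(M)-x_m(M+t)=2t+o(1),\qquad0\le t\le1. \tag{6.5}$$

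*Step 4: contents.* We return to unshifted time. The wall stream brings work to a blocker at rate at most $\eta/4$. At constant lag the other class brings work at rate $1/(1+\eta)\le1-\eta/2$. Hence the workload is at most $\eta X_m$, and the blocker holds at most $4H\beta X_m$ wall fluid.

After its generators have emptied, the elements of cascade $i$ and then blocker $i$ empty in turn. Each takes time $O(W)$, so all are empty after $b_i+O(W^2)$.

Excluding wall fluid, cascade $i$ and blocker $i$ hold $O(n^{-3})$ before time $b_i-1$. They hold $O(\eta W)=O(W^{-2})$ at all times. At any moment only $O(W^2)$ indices $i$ have passed $b_i-1$ without having finally emptied. The total content is therefore $O(1)$.

*Step 5: the wall.* By (6.5), blocker $i$ holds at least $\eta/4$ cascade fluid throughout $[3n+(i-1)/2,\,3n+i/2]$. Let $h$ be the Hölder exponent of $\varphi$. On that interval the wall stream leaves the blocker at level

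$$O\big(\eta^{-1}(\beta W/\eta)^h\big)=o(1).$$

At any time the lag is nondecreasing along the wall. By induction on $i$, the lag after blocker $i$ at time $3n+i/2$ is at least $(1-o(1))\,i/2$. The same bound holds for the output lag.

Before time $3n-M-2$ each blocker adds $O(n^{-3})$ to the supremum of the lag, and the limiters add nothing. At all times the output lag has slope in $[1-H,1]$. After time $4n+O(W^2)$ the blockers are empty, so the output has level $H$ until the wall is empty. These facts give the stated pulse, and the unit is empty at $5n$. □

### 6.4 Proof of Proposition 1

The nominal flow in the line is at most $2R/K+Rn^{-7}\le3R/K$, and each $V_j$ has service rate at least $R$. So the nominal rate of each supply is at most $3/K$ times its reference rate. The trigger and the wall stream add $o(1)$ to the load of a generator or blocker. The wall limiters have load $1/H$. This proves the bound on the loads.

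Supplies never exceed their reference rates. Every server in a unit can process its inputs at the reference rates, which gives (a).

In (b), induction along the line shows that it carries a rate of at most $R/4+DRn^{-7}\le R/2$. The supplies are then at most half their reference rates. Generator inputs have level at most $1/2+D\xi\le1$, so no server fills.

For (c), the last nonempty limiter emits at rate at least $R$, and everything after it is empty.

For (d), rescale time and fluid so that $s=n$. Suppose that $V_j$ is nonempty on $(\tau-n,\tau+5n]$. Then unit $j$ has constant supplies, and Lemma 3 applies to it. By conservation of fluid, $V_{j+1}$ holds at least $n^{-3/4}(t-\tau+n)$ minus the non-wall content of unit $j$. That content is zero before $\tau$ and $O(1)$ afterwards. So $V_{j+1}$ is nonempty on the same interval. By induction Lemma 3 applies to all units, with uniform errors. □

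### 6.5 The delay line

*Proof of Lemma 4.* The workload converges by continuity of reflection, so the normalized contents are bounded. Whenever the normalized heavy content exceeds the square root of the rate ratio, the heavy class receives a share $1-o(1)$ of the server. Its content therefore converges to that of a limiter. The workload and the heavy content determine the light content. □

Uniform convergence does not exclude small bursts that run ahead of the pulse and start the amplifier too early. The next lemma excludes them.

**Lemma 7.** *Let $n$ be large. Suppose that at time $u$ the units are empty, exactly one $C_i$ is nonempty, and its output level is at most one. Suppose also that the units are known to stay empty for as long as the bias level stays at most $2Y$. Then the bias level stays at most $2Y$ until $C_1,\dots,C_{N-1}$ are all empty.*

*Proof.* An empty $C_j$ stays empty at input levels up to $h_j$, where $1/h_j=1/H+(1-1/H)/y_j$. We have $1<h_1<\dots<h_N<h_{N+1}:=2Y$.

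Apply Lemma 6 to $C_j$, with the light class as class 1. Choose $p_1$ to correspond to the output level $h_{j+1}$. The remaining share serves the heavy class at some level $h_j^-<h_j$. For small $\omega$, the hypothesis of Lemma 6 holds at every input level that is at least $h_j^-$. This proves:

(∗) If $C_j$ starts empty and its input level is at least $h_j^-$ whenever it is nonempty, then its output level is at most $h_{j+1}$.

Now suppose that only $C_i$ is nonempty, with $i<N$ and output level at most $h_{i+1}$. We claim that until $C_i$ empties, the hypothesis of (∗) holds for $C_{i+1}$. We also claim that the units and the servers $C_j$ with $j\ne i,i+1$ stay empty. Suppose that both claims hold up to a time $v$ at which $C_i$ is nonempty.

Up to $v$ the input of $C_i$ is constant. After a time change, the light fraction of its content solves a scalar autonomous differential equation. This fraction is therefore monotone, and so is the output level of $C_i$. Whatever the later input may be, the output level is continuous near $v$.

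If the level at $v$ is below $h_{i+1}$, then $C_{i+1}$ has been empty so far and stays empty somewhat longer. Otherwise the level stays above $h_{i+1}^-$ somewhat longer. In both cases (∗) applies beyond $v$. Hence the later holders stay empty, and the bias level is at most $2Y$. The units then stay empty, so the earlier holders receive level one and stay empty too.

The claims thus extend beyond $v$, and so they hold until $C_i$ empties. We then repeat the argument with $C_{i+1}$. □

### 6.6 Proof of Proposition 2

It suffices to consider a sequence of fluid solutions with $n\to\infty$ and convergent normalized initial contents. Call the delay line, the guard, the timer, its limiter and $V_0$ the *control servers*. By Lemma 4, their normalized contents converge to those of the priority model for as long as the output lag of the amplifier converges. That lag is zero while the units are empty.

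We also use the following consequence of the workload equation.

(E) Suppose that a control server is empty on an interval in the limit, and that for large $n$ it receives work there at rate at most $1/2$. Then for large $n$ it is exactly empty on that interval, apart from an initial part of length $o(1)$.

*Step 1: the limit before the trigger.* Set the clock so that the initial time equals the limiting normalized light content of $C_*$. The pulse then follows (4.1). Write $t_N=20(K-1)s$. By (4.2) and the definition of $\mathcal A$, we have $s\ge2$, and $s$ is bounded.

The pulse $\mathcal P_{t_{N-1}}$ passes the guard unchanged and clogs the timer. From time $t_N$ the guard is clogged. The timer has by then received normalized heavy input $t_N$, so its heavy class empties at

$$\tau=t_{N-1}+t_N/y'=t_N+5s .$$

Its light lag at that time is $\tau-t_{N-1}=(D-1)s$.

The pulse leaves $C_N$ by time $t_N+2s$. The limiter $V_0$ is nonempty on $(t_N,\tau]$ and has normalized content $15(K-1)s$ at $\tau$. The normalized heavy content of the guard at $\tau$ is at least $19Ks$.

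*Step 2: the units wait for the trigger.* By Proposition 1(b) and Lemma 7, the units are empty until $C_1,\dots,C_{N-1}$ are all empty. By Step 1, this happens after some fixed time $t'$ slightly larger than $t_{N-1}$. At $t'$ the timer is clogged, and its limiter is empty by (E).

Choose a constant $A$ such that the timer has output level at most one whenever its normalized heavy content is at least $A\omega'$. This is possible because its normalized light content is bounded. Let $\tau_n$ be the first time after $t'$ at which the heavy content falls to $A\omega'$. By Proposition 1(a) the units are empty until $\tau_n$. Above $A\omega'$ the heavy class is served at level at least $y'/2$, so $\tau_n\to\tau$.

*Step 3: the amplifier fires.* The normalized contents of $V_0$ and of the heavy class of the guard fall at rates at most $K$ and $K/8$. Hence, whatever the amplifier emits, $V_0$ is nonempty until $\tau+14s$, and the guard is clogged until $\tau+140s$.

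On $[\tau_n,\tau+140s]$ the heavy input of the timer therefore has level $o(1)$, and its normalized heavy content stays at most $A\omega'$. While the timer remains nonempty, its normalized output over $[\tau_n,\tau_n+r]$ is at least $Dr-O(\omega')$. Once empty, it stays empty.

Let $(D-1)s_n$ be the light lag of the timer at $\tau_n$, so that $s_n\to s$. After the limiter, the trigger lag is

$$(D-1)(\tau_n+s_n-t)^++O(\omega'),$$

and it vanishes on $[\tau_n+2s_n,\tau+140s]$. Since $\omega'\le n^{-6}$, Proposition 1(d) applies. The output lag converges to $\mathcal P_s(t-\tau-3s)$. By Proposition 1(a), the units are empty on $[\tau_n+5s_n,\tau+140s]$.

*Step 4: the return.* Choose $t''\in(\tau+6s,\tau+7s)$ at which, in the limit, one $C_i$ is clogged and the rest of the delay line is empty. Apply (E) in turn to the holders before it and after it. For large $n$ they are all exactly empty at $t''$.

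Since $t''\le20Ks$, at most $(40+o(1))Rs$ fluid has entered the line $V_0,\dots,V_{J-1}$ by that time. While the bias level is at most $2Y$, Proposition 1(c) shows that the line drains at rate at least $0.9R$. It is then empty by $\tau+57s$, after which Proposition 1(b) applies.

The hypotheses of Lemma 7 therefore hold at $t''$. The units stay empty until the new pulse has left $C_{N-1}$.

In the limit, the guard receives normalized heavy input at most $20Ks$ before the new pulse reaches it. Its heavy class is thus empty by $t_N+160s$. It then releases normalized light content $8s$, which the timer and its limiter clear within time $s$. These servers are empty from $\tau+200s$ until the new pulse arrives.

At time $\tau+3s+u_*s$, the limit has only $C_*$ nonempty, with normalized contents $s(u_*,v_*)$. By (E), the other control servers are exactly empty for large $n$. The state therefore lies in $s\mathcal A_0$. Up to this time some control server is always nonempty in the limit, so the solution has not visited zero. □

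### 6.7 Proof of Theorem 1

Choose $Y\ge100$ with $2/Y<\rho$, and fix $n$ large. Constants may now depend on the network.

Near $\mathcal A_0$ the output level of $C_*$ is at most one. The network without $C_*$ is feedforward. Consider a fluid solution that starts within a small distance $\delta$ of $\mathcal A_0$. Once the earlier servers in the feedforward order are empty, the next server receives at most its nominal rates and drains. By induction all servers except $C_*$ are empty after time $O(\delta)$. For small $\delta$ the state is then in $\mathcal A$. Proposition 2 therefore holds for all starting points within $\delta$ of $\mathcal A_0$, with some time bound $\bar t$.

We finish by iterating over growing scales, as in [13, 6]. Let $\mathbf X$ be the queue-length process, and put

$$\mathcal G(r)=\{x:\mathrm{dist}(x/r,\mathcal A_0)\le\delta\}.$$

The scaled process $\mathbf X(rt)/r$ satisfies the fluid equations up to an additive martingale. By Doob's inequality, this martingale exceeds a given $\varepsilon$ in norm on $[0,\bar t]$ with probability at most $C_\varepsilon/r$.

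For small enough $\varepsilon$, every path from $\mathcal G(r)$ whose martingale stays below $\varepsilon$ enters some $\mathcal G(r')$ with $r'\ge2r$ before it visits zero. To see this, take a sequence of counterexamples with $\varepsilon\to0$. Their allocations $T$ are uniformly Lipschitz, so a subsequence converges uniformly. The limit is a fluid solution, because $\varphi$ is continuous and scale invariant. This contradicts the previous conclusion about fluid solutions.

By the strong Markov property, the process started in $\mathcal G(r)$ never visits zero with probability at least $1-\sum_{i\ge0}C_\varepsilon/(2^ir)$. For large $r$ this probability is positive and $\mathcal G(r)$ contains integer points. Every class is reachable from outside, and every nonempty class is served at a positive rate, so the process is irreducible. Hence it is transient. □
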